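# Extending Uniformly Smooth Convex Functions from a Subspace

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Soit $E$ un sous-espace fermé d'un espace de Banach $X$. Les fonctions convexes continues uniformément lisses sur $E$ admettent toutes un prolongement de même nature à $X$ si et seulement si $E$ est localement complémenté. On calcule le meilleur module du prolongement lorsque le module donné est surlinéaire, et l'on applique la méthode au prolongement des normes.

**ABSTRACT.** — Let $E$ be a closed subspace of a real Banach space $X$. We show that all uniformly smooth continuous convex functions on $E$ extend to functions of the same kind on $X$ if and only if $E$ is locally complemented. For a superlinear modulus of smoothness $\sigma$, the best modulus which can be guaranteed for a convex extension is exactly $\sigma(\lambda\,\cdot)$, where $\lambda$ is the least norm of a linear extension operator from $E^*$ to $X^*$. If $X$ has an equivalent norm with modulus of smoothness of power type $p$, all such norms on $E$ extend with the same power type if and only if $E$ is complemented. We also obtain sharp exponents in Lebesgue spaces. For instance, an equivalent norm of power type $2$ on a subspace of $L_4$ extends to one of power type $3/2$, and in general to none better.

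**KEY-WORDS:** Uniform smoothness, uniform convexity, conjugate functions, extension, renorming, complemented subspace, modulus, gage.

**AMS Classification:** 46B03, 46B20, 52A41.

## 1. Introduction

The usual rotundity properties of a norm can be preserved when it is extended from a subspace, under natural assumptions on the ambient space ([6], [7]). Smoothness is more delicate. Zizler [17] found a Gâteaux smooth norm with no Gâteaux smooth extension. He also showed that a Hilbertian norm on a subspace of $L_s$, $1<s<2$, may have no extension of class $C^2$. On the other hand, by Maurey's theorem [13], nonnegative continuous quadratic forms extend from every subspace of a space of type 2. One might hope that convex functions with Lipschitz derivative behave in the same way.

Convex extension theorems of Whitney type in superreflexive spaces are due to Azagra, Le Gruyer and Mudarra [1]; see also Deck and Mudarra [5]. There the derivative is prescribed as a functional on the whole space $X$. A function on a subspace $E$ only provides functionals on $E$, and the difficulty is to extend them coherently.

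We solve this problem for the uniformly smooth convex functions studied by Azé and Penot [2]. Composing with a projection, or more generally with the adjoint of a linear extension operator $E^*\to X^*$, is an obvious way to extend. It turns out that in the worst case no other method does better. More precisely, we obtain:

1. the best modulus of a convex extension, for every subspace and every superlinear modulus of smoothness, and hence a characterization of Hilbert spaces;
2. a description by Hölder liftings of the loss of exponent for Lipschitz convex functions, when $X$ has a norm of the power type required of the extension;
3. the equivalence between complementation and the extension of norms of power type $p$, when $X$ has such a norm;
4. the exact loss of exponent over all subspaces of $L_s$, $1<s<\infty$, for Lipschitz convex functions and for norms of power type $p\le\min(s,2)$.

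The exact duality of [2, Proposition 2.6] shows that a smooth extension of $f$ yields a lifting from $E^*$ to $X^*$ whose increments are controlled by the Jensen gaps of $f^*$. The main step is to construct uniformly convex functions whose Jensen gaps, on a large finite family of segments, are almost as small as their gage permits. An averaging argument in the spirit of Lindenstrauss [11] then makes the lifting linear. The last section collects the resulting criteria.

## 2. Extensions and Liftings

Throughout, $E\ne\{0\}$ is a closed subspace of a real Banach space $X$, and $p'$ is the exponent conjugate to $p$. Convex functions on $E$ or $X$ are assumed finite and continuous, while functions on the duals may take the value $+\infty$. An *extension* of a convex function $f$ on $E$ is a convex function $F$ on $X$ with $F|_E=f$.

Let $\mathcal A$ be the set of functions $\sigma:\mathbb R_+\to[0,+\infty]$ with $\sigma(0)=0$, and put $\sigma^*(u)=\sup_{t\ge0}(tu-\sigma(t))$. As in [2], $f$ is *$\sigma$-smooth* and $g$ is *$\rho$-convex* if, for all points and all $t\in\,]0,1[$,

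$$(1-t)f(x_0)+tf(x_1)\le f((1-t)x_0+tx_1)+t(1-t)\sigma(\|x_0-x_1\|),$$

$$(1-t)g(a)+tg(b)\ge g((1-t)a+tb)+t(1-t)\rho(\|a-b\|).$$

The least such $\sigma$ is the modulus $\sigma_f$, and $f$ is *uniformly smooth* if $\sigma_f(t)=o(t)$ at $0$. We use four facts from [2].

- **(F1)** The conjugate of a $\sigma$-smooth function is $\sigma^*$-convex, and that of a $\rho$-convex function is $\rho^*$-smooth. This holds for a Banach space and its dual in either order (Proposition 2.6).
- **(F2)** If $\sigma$ is finite and nondecreasing, a proper $\sigma$-smooth function is finite everywhere (Lemma 2.3).
- **(F3)** If $g$ is $\rho$-convex and $x\in\partial g(a)$, then $g(b)\ge g(a)+\langle x,b-a\rangle+\rho(\|b-a\|)$ (proof of Theorem 3.8).
- **(F4)** For convex $f$, the modulus $\sigma_f$ is convex and $\sigma_f(t)/t^2$ is nonincreasing (Corollary 2.7, which rests on [16]).

For $1<p\le2$, a convex function is called *$p$-smooth* if it is $Ct^p$-smooth for some $C$. Equivalently, its derivative is $(p-1)$-Hölder. It is $Lt^2/2$-smooth if and only if its derivative is $L$-Lipschitz.

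**DEFINITION 1.** — *A lifting of a set $A\subset E^*$ is a map $y:A\to X^*$ with $y(a)|_E=a$ for all $a\in A$. For a subspace $Z\subset E^*$, we denote by $\lambda(Z)$ the infimum of the norms of its bounded linear liftings, with $\inf\emptyset=\infty$. We put $\lambda(E,X)=\lambda(E^*)$.*

The subspace $E$ is *locally complemented* when $\lambda(E,X)<\infty$ ([8], [10]). The next lemma is standard.

**LEMMA 2.1**

(a) *$\lambda(Z)$ is the supremum of $\lambda(Z_0)$ over the finite dimensional $Z_0\subset Z$. When it is finite, some linear lifting has norm $\lambda(Z)$.*

(b) *If $\lambda(E,X)=\infty$, then $\lambda(W^\perp)=\infty$ for every finite dimensional $W\subset E$, the annihilator being taken in $E^*$.*

(c) *If $E$ is reflexive, $\lambda(E,X)$ is the infimum of the norms of the projections of $X$ onto $E$.*

*Proof.* — For (a), take a pointwise weak\* cluster point of almost optimal liftings of the spaces $Z_0$. For (b), note that $W^\perp$ has a finite dimensional complement, which can be lifted. Assertion (c) follows by taking adjoints. $\square$

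For $a,b\in\operatorname{dom}g$ we define the *Jensen gap*
$$J_g(a,b)=2g(a)+2g(b)-4g\big(\tfrac{a+b}2\big).$$
If $g$ is $\rho$-convex, then $J_g(a,b)\ge\rho(\|a-b\|)$.

**LEMMA 2.2.** — *If $f$ has a $\tau$-smooth extension, there is a lifting $y$ of $\operatorname{dom}f^*$ such that*
$$\tau^*(\|y(a)-y(b)\|)\le J_{f^*}(a,b)\qquad(a,b\in\operatorname{dom}f^*).$$

*Proof.* — Let $F$ be the extension. Clearly $F^*(v)\ge f^*(v|_E)$ for $v\in X^*$. For $a\in\operatorname{dom}f^*$, the affine function $\langle\cdot,a\rangle-f^*(a)$ is dominated by $F$ on $E$. By the Hahn–Banach theorem it extends to an affine minorant of $F$, which is continuous because $F$ is. Its linear part $y(a)$ satisfies $F^*(y(a))=f^*(a)$. Hence $J_{F^*}(y(a),y(b))\le J_{f^*}(a,b)$, and (F1) applies. $\square$

We shall need to combine finite dimensional examples. Call a sequence $(Z_n)$ of finite dimensional subspaces of $E^*$ *separated* if there are finite dimensional $W_n\subset E$ such that $W_n$ annihilates $Z_k$ for $k\ne n$, and every linear form on $Z_n$ is the evaluation at a point of $W_n$.

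**LEMMA 2.3.** — *For each $n$ let $\mathcal Z_n$ be a family of finite dimensional subspaces of $E^*$. Suppose that $W^\perp$ contains a member of $\mathcal Z_n$ for every $n$ and every finite dimensional $W\subset E$. Then there is a separated sequence with $Z_n\in\mathcal Z_n$.*

*Proof.* — Given $Z_k,W_k$ for $k<n$, choose $Z_n\in\mathcal Z_n$ inside $(W_1+\dots+W_{n-1})^\perp$. Testing on the $W_k$ shows that the sum $Z_1+\dots+Z_n$ is direct. Every linear form on this sum is the evaluation at a point of $E$, so a suitable $W_n$ exists. $\square$

**LEMMA 2.4.** — *Let $(Z_n)$ be separated. Let $g_n$ be l.s.c. convex functions with compact domain in $Z_n$ and $g_n\ge0=g_n(0)$. Suppose that the conjugate $f_n$ of $g_n$ on $E$ is $\varepsilon_n\sigma$-smooth, where $\sigma$ is finite and nondecreasing and $\sum\varepsilon_n\le1$. Then $f=\sum f_n$ is a $\sigma$-smooth convex function, $f\ge0=f(0)$, and $f^*=g_n$ on $Z_n$. Moreover, if $x\in W_n$ is a subgradient of $g_n$ at $a$, then $a\in\partial f(x)$.*

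*Proof.* — We have $f_n\ge0=f_n(0)$, and smoothness gives $f_n(x)+f_n(-x)\le\varepsilon_n\sigma(2\|x\|)/2$. Thus $f$ is bounded on bounded sets, hence continuous, and it is $\sigma$-smooth. Since $f\ge f_n$, we have $f^*\le g_n$. Since $f=f_n$ on $W_n$, we have for $a\in Z_n$
$$f^*(a)\ge\sup_{x\in W_n}\big(\langle x,a\rangle-f_n(x)\big)=g_n(a).$$
In the last assertion, $f(x)+f^*(a)=f_n(x)+g_n(a)=\langle x,a\rangle$. $\square$

## 3. Extremal Uniformly Convex Functions

In this section $Z$ is a finite dimensional normed space with an auxiliary Euclidean norm $|\cdot|$. Borrowing a term from computational geometry, we say that two distinct points $a,b$ of a finite set $A\subset Z$ form a *Gabriel pair* if the closed Euclidean ball with diameter $[a,b]$ contains no other point of $A$. The following result is the key to the paper.

**PROPOSITION 3.1.** — *Let $\rho\in\mathcal A$ be finite and positive on $]0,\infty[$, with $\rho(ct)\le c^2\rho(t)$ for $c\in[0,1]$. Let $A\subset Z$ be finite and $\varepsilon>0$. There is an l.s.c. $\rho$-convex function $g$ with domain $\operatorname{conv}A$ such that*
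$$J_g(a,b)<\rho\big((1+\varepsilon)\|a-b\|\big)$$
*for every Gabriel pair of $A$. If $A$ has barycenter $0$, one can take $g\ge0=g(0)$.*

*Proof.* — We may assume $N=\operatorname{card}A\ge2$. Note that $\rho$ is nondecreasing. Put $\theta=(1+\varepsilon)^{1/2}$ and $\beta_{ab}=\theta\rho(\theta\|a-b\|)$ for $a\ne b$, so that
$$\rho(\theta\|a-b\|)<\beta_{ab}<\rho\big((1+\varepsilon)\|a-b\|\big).\tag{3.1}$$
Let $(e_a)$ be the canonical basis of $\mathbb R^A$ and $\Delta$ its convex hull. For $\delta\in\mathbb R^A$ set
$$\pi\delta=\sum_a\delta_a\,a,\qquad Q(\delta)=-\sum_{\{a,b\}}\beta_{ab}\,\delta_a\delta_b,$$
the second sum being over unordered pairs of distinct points. Thus $Q(e_a-e_b)=\beta_{ab}$.

(a) *Choice of two constants.* Let $\Sigma$ be the compact set of $\delta$ with $\sum\delta_a=0$ and $\sum|\delta_a|=2$. For $0<\eta<1/N$ put $S(\delta)=\{a:|\delta_a|\ge\eta\}$. Each $\delta\in\Sigma$ takes both signs on $S(\delta)$. If $S(\delta)=\{a,b\}$, then $\delta$ is within $N\eta$ of $\pm(e_a-e_b)$ in each coordinate. By (3.1) we can therefore fix $\eta$ so small that
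$$Q(\delta)\ge\rho(\theta\|a-b\|)\ge\rho(\|\pi\delta\|)\quad\text{whenever }\delta\in\Sigma,\ S(\delta)=\{a,b\}.\tag{3.2}$$
Then we fix $M>0$ so large that
$$Q(\delta)+\frac{M\eta^2}{2N^2}\ge\rho(\|\pi\delta\|)\quad\text{for all }\delta\in\Sigma.\tag{3.3}$$

(b) *A function on the simplex.* For $S\subset A$ let $G_S(\mu)$ be the geometric mean of the numbers $\mu_a$, $a\in S$. Define on $\Delta$
$$\Phi=Q-M\sum_{\operatorname{card}S\ge3}G_S .$$
At a point $\mu\in\Delta$ with positive coordinates, differentiation gives
$$-G_S''(\mu)(\delta,\delta)=\frac{G_S(\mu)}{(\operatorname{card}S)^2}\sum_{\{a,b\}\subset S}\Big(\frac{\delta_a}{\mu_a}-\frac{\delta_b}{\mu_b}\Big)^2\ge0 .$$
Take $\delta\in\Sigma$ and $S=S(\delta)$. Choose $a\in S$ with $\mu_a$ minimal, and $b\in S$ with $\delta_a\delta_b<0$. Then $G_S(\mu)\ge\mu_a$, and the term $\{a,b\}$ is at least $\eta^2/\mu_a^2$. So the displayed quantity is at least $\eta^2/N^2$.

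Using (3.2) if $S(\delta)$ has two elements and (3.3) otherwise, we get
$$\Phi''(\mu)(\delta,\delta)\ge2\rho(\|\pi\delta\|)\qquad(\delta\in\Sigma).$$
The difference of two distinct points of $\Delta$ has the form $c\delta$ with $\delta\in\Sigma$ and $0<c\le1$, and $c^2\rho(\|\pi\delta\|)\ge\rho(\|\pi(c\delta)\|)$. Integrating along segments, and using the continuity of $\Phi$ at the boundary, we obtain for $\mu,\nu\in\Delta$
$$(1-t)\Phi(\mu)+t\Phi(\nu)\ge\Phi((1-t)\mu+t\nu)+t(1-t)\rho(\|\pi\mu-\pi\nu\|).\tag{3.4}$$
The geometric means in $\Phi$ vanish on the edges of $\Delta$. Hence $\Phi(e_a)=0$ and $\Phi((e_a+e_b)/2)=-\beta_{ab}/4$.

(c) *Projection onto $Z$.* For $\Lambda>0$ put
$$g_\Lambda(z)=\min\Big\{\Phi(\mu)+\Lambda\sum_{u\in A}\mu_u|u|^2:\ \mu\in\Delta,\ \pi\mu=z\Big\}.$$
This function has domain $\operatorname{conv}A$. It is l.s.c. by compactness and $\rho$-convex by (3.4). Also $g_\Lambda(a)\le\Lambda|a|^2$ for $a\in A$. If $z$ is the midpoint of a Gabriel pair $\{a,b\}$, then
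$$g_\Lambda(z)-\Lambda\frac{|a|^2+|b|^2}2=\min_{\mu\in\Delta,\ \pi\mu=z}\Big(\Phi(\mu)+\Lambda\sum_u\mu_u\big(|u-z|^2-|a-z|^2\big)\Big).$$
The last sum is nonnegative, and on the compact set of admissible $\mu$ it vanishes only at $(e_a+e_b)/2$. So the minimum tends to $-\beta_{ab}/4$ as $\Lambda\to\infty$, and $\limsup_\Lambda J_{g_\Lambda}(a,b)\le\beta_{ab}$. By (3.1), $g=g_\Lambda$ is suitable for large $\Lambda$.

Finally, the barycenter of $A$ lies in the relative interior of $\operatorname{conv}A$. If it is $0$, we subtract from $g$ a supporting affine function at $0$. $\square$

We now show that short Gabriel pairs suffice to detect $\lambda(Z)$. The subdivision by concentric spheres used below is a familiar device of mesh generation [15].

**PROPOSITION 3.2.** — *Let $Z\neq\{0\}$ be a finite dimensional subspace of $E^*$ and $\varepsilon>0$. There are a Euclidean norm on $Z$ and a finite set $A\subset Z$ with barycenter $0$ such that, for every lifting $y$ of $A$, some Gabriel pair satisfies*
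$$\|a-b\|\le1,\qquad\|y(a)-y(b)\|\ge\lambda(Z)/(1+\varepsilon).$$

*Proof.* — Translating $A$ changes neither its Gabriel pairs nor the possible increments of liftings, so we may ignore the barycenter. Identify $Z$ with $\mathbb R^d$, and choose a Euclidean norm and a constant $K$ with $\|\cdot\|\le|\cdot|\le K\|\cdot\|$. Let $\eta>0$ satisfy $(1+\eta)^3=1+\varepsilon$.

Choose a finite set $V\subset\mathbb Z^d\setminus\{0\}$, containing the basis vectors $e_i$, such that the unit ball of $Z$ lies in $(1+\eta)\operatorname{conv}\{v/\|v\|:v\in V\}$. Let $D$ be the largest $\ell_1$-norm of an element of $V$. Fix an integer $N$ with
$$2D^2N^{-1}\max_i\|e_i\|\le\eta\min_{v\in V}\|v\|.\tag{3.5}$$
Put $\Omega=\{1,\dots,N\}^d$ and $\Omega'=\{1-D,\dots,N+D\}^d$.

(a) *Construction of $A$.* Cut the segments $[k,k+v]$, $k\in\Omega'$, $v\in V$, at all their endpoints and crossing points. This gives a finite graph with straight edges, two of which meet at most at a common endpoint. There is $\alpha>0$ with the following property: a point of an edge at Euclidean distance at least $t$ from both its endpoints is at distance at least $\alpha t$ from every other edge. This property is invariant under dilations.

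Fix an integer $R>K/\alpha$. Dilate the graph by a factor $L$ so large that all edges have Euclidean length greater than $2R$, and the closed Euclidean ball of radius $R$ about each vertex meets only the edges issuing from that vertex.

On each edge, mark the points at Euclidean distance $0,1,\dots,R$ from either endpoint. Divide the remaining middle part, by further marks, into the least number of equal pieces of norm at most $1$. Let $A$ be the set of marks, and call two consecutive marks on an edge a *step*. All steps have norm at most $1$.

Each step is a Gabriel pair. For a middle step, the ball having it as a diameter has radius at most $K/2$, and so misses the other edges. For a step at distances $j,j+1$ from a vertex $w$, with $j<R$, this ball lies in the shell $j\le|z-w|\le j+1$. It meets the boundary of the shell only at the two marks, and the interior of the shell contains no mark.

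The segment $[Lk,L(k+v)]$ consists of at most $L\|v\|+C$ steps, with $C$ independent of $L$. We take $L$ so large that this number is at most $(1+\eta)L\|v\|$.

(b) *Averaging.* Let $y$ be a lifting of $A$, and let $\kappa$ be the largest norm of its increments over steps. For $k\in\Omega'$ and $v\in V$ put
$$d_v(k)=L^{-1}\big(y(L(k+v))-y(Lk)\big).$$
Then $d_v(k)|_E=v$ and $\|d_v(k)\|\le(1+\eta)\kappa\|v\|$. Define a linear lifting $U$ of $Z$ by letting $Ue_i$ be the mean of $d_{e_i}$ over $\Omega$.

Fix $v\in V$. By telescoping along a shortest lattice path, $d_v(k)$ is, for $k\in\Omega$, a sum of at most $D$ terms $\pm d_{e_i}(k+u)$. The signs, indices and shifts $u$ do not depend on $k$, and each $u$ has $\ell_1$-norm at most $D$. The symmetric difference of $\Omega$ and $\Omega+u$ has at most $2DN^{d-1}$ points. Therefore $Uv$ differs from the mean of $d_v$ over $\Omega$ by at most $2D^2N^{-1}(1+\eta)\kappa\max_i\|e_i\|$.

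By (3.5), $\|Uv\|\le(1+\eta)^2\kappa\|v\|$ for $v\in V$. Hence $\lambda(Z)\le\|U\|\le(1+\varepsilon)\kappa$. $\square$

## 4. The Best Modulus of an Extension

**DEFINITION 2.** — *A finite convex $\sigma\in\mathcal A$ is admissible if $\sigma(t)/t^2$ is nonincreasing, $\sigma(t)/t\to0$ as $t\to0$, and $\sigma(t)/t\to\infty$ as $t\to\infty$.*

By (F4), only the last condition is a restriction on the modulus of a uniformly smooth convex function. The functions $Ct^p$, with $C>0$ and $1<p\le2$, are admissible. If $\sigma$ is admissible, $\rho=\sigma^*$ is finite, continuous and positive on $]0,\infty[$, and $\rho^*=\sigma$. For $0<c\le1$ we have
$$\rho(cu)=\sup_t\big(c^2tu-\sigma(ct)\big)\le c^2\rho(u),$$
so Proposition 3.1 applies to $\rho$.

**THEOREM 4.1.** — *Let $\sigma$ be admissible and $\lambda=\lambda(E,X)$.*

(a) *Suppose $\lambda<\infty$ and let $\tau\in\mathcal A$. Every $\sigma$-smooth convex function on $E$ has a $\tau$-smooth extension if and only if $\tau(t)\ge\sigma(\lambda t)$ for all $t\ge0$.*

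(b) *If $\lambda=\infty$, there is a $\sigma$-smooth convex function on $E$ all of whose extensions $F$ satisfy $\sigma_F(t)=+\infty$ for every $t>0$.*

*Proof*

(a) Let $U$ be a linear lifting of $E^*$ of norm $\lambda$. If $f$ is $\sigma$-smooth, its biconjugate $f^{**}$ on $E^{**}$ is $\sigma$-smooth and finite by (F1) and (F2). Being l.s.c., it is continuous. Then $F(x)=f^{**}(U^*x)$ is a $\sigma(\lambda\,\cdot)$-smooth extension of $f$.

Conversely, assume that $\tau$-smooth extensions always exist, and put $\rho=\sigma^*$. Fix $h,\varepsilon>0$ and a nonzero finite dimensional $Z\subset E^*$. Take $A$ from Proposition 3.2, and $g$ from Proposition 3.1 applied to $hA$. Extended by $+\infty$ outside $Z$, the function $g$ is weak\* l.s.c. Its conjugate $f$ on $E$ is thus a $\sigma$-smooth convex function with $f^*=g$.

Let $y$ be the lifting of Lemma 2.2. Applying Proposition 3.2 to $a\mapsto h^{-1}y(ha)$, we find a Gabriel pair for which
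$$\tau^*\Big(\frac{h\lambda(Z)}{1+\varepsilon}\Big)\le\tau^*(\|y(ha)-y(hb)\|)\le J_g(ha,hb)\le\rho((1+\varepsilon)h).\tag{4.1}$$
Since $\tau^*$ is nondecreasing and l.s.c., Lemma 2.1 gives $\tau^*(\lambda h)\le\rho(h)$. Hence $\tau(t)\ge\lambda th-\rho(h)$ for all $h$, that is, $\tau(t)\ge\sigma(\lambda t)$.

(b) By Lemmas 2.1 and 2.3 there is a separated sequence with $\lambda(Z_n)\ge4^n$. Let $A_n\subset Z_n$ be given by Proposition 3.2 with $\varepsilon=1$. Put $\rho_n(t)=2^{-n}\rho(2^nt)$, so that $\rho_n^*=2^{-n}\sigma$. Apply Proposition 3.1 to $2^{-n}A_n$, $\rho_n$ and $\varepsilon=1$ to obtain $g_n\ge0=g_n(0)$. Let $f$ be the $\sigma$-smooth function of Lemma 2.4.

If $F$ extends $f$ and $\tau=\sigma_F$, the argument for (4.1) gives
$$\tau^*(2^{n-1})\le2^{-n}\rho(2)\quad\text{for all }n.$$
Thus $\tau^*=0$, which means that $\tau=+\infty$ on $]0,\infty[$. $\square$

**COROLLARY 4.2.** — *The following assertions are equivalent:*

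(a) *$E$ is locally complemented in $X$;*

(b) *every uniformly smooth convex function on $E$ has a uniformly smooth extension;*

(c) *every convex function on $E$ with Lipschitz derivative has a uniformly smooth extension.*

*In this case $\lambda(E,X)^2$ is the least $L$ such that every convex function on $E$ with $1$-Lipschitz derivative has an extension with $L$-Lipschitz derivative.*

*Proof.* — The first paragraph of the preceding proof applies to $\sigma=\sigma_f$, which is finite and convex by (F4). This gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is trivial. The rest is Theorem 4.1 for $\sigma(t)=t^2/2$. $\square$

**COROLLARY 4.3**

(a) *$X$ is isomorphic to a Hilbert space if and only if every convex function with Lipschitz derivative on a closed subspace has a uniformly smooth extension.*

(b) *If $\dim X\ge3$, then $X$ is a Hilbert space if and only if every convex function with $1$-Lipschitz derivative on a two dimensional subspace has an extension with $1$-Lipschitz derivative.*

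*Proof.* — For (a), it suffices to recall that a space whose closed subspaces are all locally complemented is isomorphic to a Hilbert space ([8], [12]). Indeed, if $X$ is not isomorphic to a Hilbert space, then by [12] each closed subspace of finite codimension contains finite dimensional subspaces with arbitrarily large projection constant. Mazur's construction then gives a subspace $E$ with a finite dimensional decomposition $(E_n)$ such that $\lambda(E_n,X)\to\infty$. The $E_n$ are uniformly complemented in $E$, so $\lambda(E,X)=\infty$.

Assertion (b) follows from Corollary 4.2, Lemma 2.1(c) and Kakutani's theorem [9]: a Banach space of dimension at least three whose planes are all ranges of norm one projections is a Hilbert space. $\square$

Thus Maurey's theorem has no counterpart for convex functions with Lipschitz derivative in any space not isomorphic to a Hilbert space.

## 5. Links with Hölder Liftings

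When $f$ is Lipschitz, only a ball of $E^*$ has to be lifted. This leaves room for extensions with a smaller exponent.

**THEOREM 5.1.** — *Let $1<r\le p\le2$ and $\alpha=p'/r'$. Consider the assertions:*

(a) *every Lipschitz $p$-smooth convex function on $E$ has an $r$-smooth extension;*

(b) *the unit ball of $E^*$ has an $\alpha$-Hölder lifting.*

*Then* (a) *implies* (b). *The converse holds if $X$ has an equivalent norm whose $r$-th power is $r$-smooth.*

*Proof.* — Suppose that (b) fails, and let $W\subset E$ be finite dimensional. The unit ball of $W^\perp$ has no $\alpha$-Hölder lifting either, since such a lifting could be combined with a linear lifting of a finite dimensional complement. In particular $W^\perp$ is infinite dimensional.

For a finite set $A$, let $H(A)$ be the infimum of the $\alpha$-Hölder constants of its liftings. Then $H$ is unbounded on the finite subsets of the unit ball of $W^\perp$. Otherwise, normalizing by $y(0)=0$ and taking a pointwise weak\* cluster point, we would get an $\alpha$-Hölder lifting of that ball. Moreover $H(A)$ is translation invariant. It depends continuously on the distinct points of $A$, because the displacement of each point can be lifted with the same norm.

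After a small perturbation and a translation we therefore obtain affinely independent subsets of $W^\perp$ with barycenter $0$, diameter at most $3$ and $H$ arbitrarily large. By Lemma 2.3 there are such sets $A_n$, with $H(A_n)\ge4^n$, which span a separated sequence $(Z_n)$. Give $Z_n$ a Euclidean norm for which $A_n$ is the vertex set of a regular simplex. All pairs of $A_n$ are then Gabriel pairs.

Apply Proposition 3.1 to $2^{-n}A_n$, with $\rho_n(t)=2^{-n}(2^nt)^{p'}$ and $\varepsilon=1$. Lemma 2.4 gives a $p$-smooth function $f$, which is Lipschitz since $f_n$ is $3\cdot2^{-n}$-Lipschitz. If $f$ had an $r$-smooth extension, Lemma 2.2 would give $c>0$ and a lifting $y$ with
$$c\,\|y(2^{-n}a)-y(2^{-n}b)\|^{r'}\le2^{-n}(2\|a-b\|)^{p'}\qquad(a,b\in A_n).$$
Then $H(A_n)=O(2^n)$, a contradiction.

For the converse we use, in dual form, the extension formula of [1]. Let $k$ be the conjugate of the $r$-th power of the given norm. Then $0\le k\le C\|\cdot\|^{r'}$, and $k$ is $ct^{r'}$-convex for some $c>0$. Let $f$ be Lipschitz and $p$-smooth. Let $y$ be an $\alpha$-Hölder lifting of a ball containing $f'(E)$, and put $\ell=y\circ f'$. By (F3) applied to $f^*$, there is $\varepsilon>0$ such that
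$$f^*(f'(u))\ge\langle x,f'(u)\rangle-f(x)+\varepsilon k(\ell(u)-\ell(x))\qquad(x,u\in E).$$
The function
$$\Psi(v)=\sup_{x\in E}\big(\langle x,v\rangle-f(x)+\varepsilon k(v-\ell(x))\big)$$
is $\varepsilon ct^{r'}$-convex on $X^*$. It satisfies $\Psi(v)\ge f^*(v|_E)$, with equality at each $v=\ell(u)$. Its conjugate on $X$ therefore agrees with $f$ on $E$, and is finite and $r$-smooth by (F1) and (F2). $\square$

## 6. Application to the Extension of Norms

All norms below are equivalent to the given one. A norm is *of power type $p$*, $1<p\le2$, if its modulus of smoothness is $O(t^p)$. Each of the following is equivalent to this property ([4, Chapter 5], [6, Chapter IV]):

- its $p$-th power is $p$-smooth;
- its derivative is $(p-1)$-Hölder on the unit sphere;
- the modulus of convexity of the dual norm is at least $c\varepsilon^{p'}$ for some $c>0$.

A space with such a norm is reflexive.

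**LEMMA 6.1.** — *Let $G$ be an even convex function with $G(0)=0$, whose derivative is $(p-1)$-Hölder on bounded sets. If $\{G\le1\}$ is bounded, it is the unit ball of a norm $N$ of power type $p$, and $N'(z)=G'(z)/\langle z,G'(z)\rangle$ when $G(z)=1$.*

*Proof.* — By convexity $\langle z,G'(z)\rangle\ge1$ when $G(z)=1$. The formula follows from the implicit function theorem, and its right side is $(p-1)$-Hölder on the sphere. $\square$

**PROPOSITION 6.2.** — *Let $1<r\le p\le2$. Suppose that $X$ has a norm of power type $r$ and that the unit ball of $E^*$ has a $p'/r'$-Hölder lifting. Then every norm $N$ of power type $p$ on $E$ extends to a norm of power type $r$ on $X$.*

*Proof.* — The infimal convolution $f$ of $N^p$ and $pN$ is Lipschitz, is $p$-smooth by (F1), and satisfies $\{f\le1\}=\{N\le1\}$. By Theorem 5.1 it has an $r$-smooth extension $F$. We may take $F$ even, hence nonnegative. Put $G=F+d(\cdot,E)^r$, the distance being measured in a norm of power type $r$. Again by (F1), $G$ is $r$-smooth.

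If $G(x)\le1$, then $x=e+u$ with $e\in E$ and $u$ in a fixed ball, and $2f(e/2)\le F(x)+F(-u)$. So $\{G\le1\}$ is bounded, and Lemma 6.1 applies. $\square$

The next lemma plays for norms the role of Lemma 2.2.

**LEMMA 6.3.** — *Let $1<r\le p\le2$. Let $E=\mathbb Re_0\oplus E_0$, where $E_0$ is a closed hyperplane having a norm of power type $p$. Let $f$ be a $p$-smooth convex function on $E_0$ with $f\ge0=f(0)$. Suppose that every norm of power type $p$ on $E$ extends to a norm of power type $r$ on $X$.*

*Then there are $\delta,C>0$ and a bounded map $y$ from $D=\{f'(x):\|x\|\le\delta\}$ to $X^*$ such that $y(a)|_{E_0}=a$ and*
$$\|y(a)-y(b)\|\le C\,J_{f^*}(a,b)^{1/r'}\quad\text{whenever }a,\ b,\ \tfrac{a+b}2\in D.$$

*Proof.* — Let $N_0$ be a norm of power type $p$ on $E_0$, and put $\theta(t)=\max(2t-1,0)^2$. The function
$$G(te_0+x)=\theta(t+f(x))+\theta(-t+f(-x))+\theta(N_0(x))$$
satisfies the assumptions of Lemma 6.1. It defines a norm $N$ of power type $p$ on $E$. Let $\tilde N$ be a norm of power type $r$ extending $N$.

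Choose $\delta$ so that $N_0(x)$ and $f(x)$ are less than $1/2$ for $\|x\|\le\delta$. For such $x$ put $z(x)=(1-f(x))e_0+x$. The last two terms of $G$ vanish near $z(x)$. Hence $N(z(x))=1$ and, with $a=f'(x)$,
$$\langle te_0+u,N'(z(x))\rangle=\frac{t+\langle u,a\rangle}{1+f^*(a)} .$$

For $a\in D$ choose $x_a$ with $\|x_a\|\le\delta$ and $f'(x_a)=a$. Put $v_a=\tilde N'(z(x_a))$ and $y(a)=(1+f^*(a))v_a$. Then $y(a)|_{E_0}=a$. On $D$ the function $f^*$ is nonnegative, bounded and $\delta$-Lipschitz. In particular $y$ is bounded.

Suppose that $a$, $b$ and $c=(a+b)/2$ lie in $D$. Then
$$1-\langle z(x_c),v_a\rangle=\frac{f^*(a)+f(x_c)-\langle x_c,a\rangle}{1+f^*(a)}\le f^*(a)+f(x_c)-\langle x_c,a\rangle .$$
Averaging with the same inequality for $b$ gives
$$1-\big\langle z(x_c),\tfrac{v_a+v_b}2\big\rangle\le\tfrac14J_{f^*}(a,b).$$
Since $v_a,v_b$ are unit vectors for the dual norm of $\tilde N$, we get $\|v_a-v_b\|\le C_1J_{f^*}(a,b)^{1/r'}$. Finally $\|a-b\|\le C_2J_{f^*}(a,b)^{1/p'}$ by (F1). As $r'\ge p'$ and these gaps are bounded, the estimate for $y$ follows. $\square$

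**THEOREM 6.4.** — *Suppose that $X$ has a norm of power type $p$, where $1<p\le2$. Then every norm of power type $p$ on $E$ extends to a norm of power type $p$ on $X$ if and only if $E$ is complemented in $X$.*

*Proof.* — Sufficiency follows from Proposition 6.2. Assume now that the norms extend and that $E$ is not complemented. Write $E=\mathbb Re_0\oplus E_0$ with $E_0$ closed. Then $E_0$ is reflexive and not complemented, so $\lambda(E_0,X)=\infty$.

Working with $E_0$, take $Z_n$, $A_n$ and $\rho_n$ as in the proof of Theorem 4.1(b), with $\rho(t)=t^{p'}$. Proposition 3.1 gives $\rho_n$-convex functions $g_n\ge0=g_n(0)$ on $\operatorname{conv}A_n$ with $J_{g_n}(a,b)<\rho_n(2)$ for all Gabriel pairs with $\|a-b\|\le1$.

An l.s.c. convex function is continuous on segments of its domain. So the same inequalities hold for the pairs $\kappa_na,\kappa_nb$, for some $\kappa_n\in\,]1/2,1[$. The points of $\kappa_nA_n$ and their midpoints lie in the relative interior of $\operatorname{dom}g_n$. Choose a subgradient in $W_n$ at each of these finitely many points.

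Replace $g_n$ by $s_n^{p'}g_n(\cdot/s_n)$. This function is still $\rho_n$-convex, and the subgradients are multiplied by $s_n^{p'-1}$. We take $s_n>0$ so small that the chosen subgradients have norm at most $1/n$. With $h_n=\kappa_ns_n$, the pairs above satisfy
$$J_{g_n}(h_na,h_nb)\le\rho_n(4h_n)\le(2^{n+2}h_n)^{p'}.$$

Let $f$ be given by Lemma 2.4, and apply Lemma 6.3 with $r=p$. For $n\ge1/\delta$, the set $D$ contains the points of $h_nA_n$ and their midpoints. Proposition 3.2, applied to $a\mapsto h_n^{-1}y(h_na)$, gives $\lambda(Z_n)\le2^{n+3}C$. This contradicts $\lambda(Z_n)\ge4^n$. $\square$

**COROLLARY 6.5.** — *Fix $p\in\,]1,2]$. A Banach space is isomorphic to a Hilbert space if and only if every norm of power type $p$ on a closed subspace extends to a norm of power type $p$ on the whole space.*

*Proof.* — Extension from a line provides a norm of power type $p$ on the whole space. By Theorem 6.4 all closed subspaces are then complemented, which characterizes Hilbert spaces up to isomorphism [12]. The converse also follows from Theorem 6.4. $\square$

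## 7. The Case of Lebesgue Spaces

Let $X=L_s(\mu)$ be infinite dimensional, with $1<s<\infty$. Put $m=\min(s',2)$ and $q=\max(s',2)$. Our examples use diagonal subspaces of the kind introduced by Rosenthal [14].

For $n\ge3$ set
$$l_n=\log n,\qquad h_n=l_nn^{-1/m},\qquad w_n=h_nn^{1/q}.$$
Let $X_n=\ell_{m'}^n\oplus_1\ell_{q'}^n$ and $E_n=\{(x,w_nx):x\in\mathbb R^n\}$. We identify $E_n$ with $\mathbb R^n$ through $x$. Then $(y,z)\in X_n^*=\ell_m^n\oplus_\infty\ell_q^n$ restricts to $y+w_nz$, so that in $E_n^*$
$$\|a\|\le\min\big(\|a\|_m,\ \|a\|_q/w_n\big).\tag{7.1}$$
In particular the cube $K_n=[-h_n,h_n]^n$ lies in the unit ball of $E_n^*$.

**LEMMA 7.1.** — *Let $\beta>0$, and let $T$ be a lifting into $X_n^*$ of the vertices of $\beta K_n$, bounded in norm by $\beta l_n/2$. Then $\|T(a)-T(b)\|\ge\beta n^{-1/q}$ for two adjacent vertices $a,b$.*

*Proof.* — For $\xi\in\{-1,1\}^n$ write $T(\beta h_n\xi)=(y(\xi),z(\xi))$. We have
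$$\langle\xi,y(\xi)\rangle+w_n\langle\xi,z(\xi)\rangle=\beta h_nn,\qquad\langle\xi,y(\xi)\rangle\le n^{1-1/m}\beta l_n/2=\beta h_nn/2 .$$
Thus $\langle\xi,z(\xi)\rangle\ge\beta n^{1-1/q}/2$. For some $i$, the mean of $\xi_iz_i(\xi)$ over $\xi$ is then at least $\beta n^{-1/q}/2$. So $z_i$ varies by at least $\beta n^{-1/q}$ along some edge of direction $i$. $\square$

For norms we need an explicit substitute for Proposition 3.1, with bounded subgradients.

**LEMMA 7.2.** — *Suppose $q\le p'<\infty$. There are $c>0$, independent of $n$, and $ct^{p'}$-convex l.s.c. functions $g_n\ge0=g_n(0)$ on $E_n^*$, with domain $K_n$, such that:*

(a) *$g_n$ has a subgradient of norm at most $4$ at each point of $K_n$;*

(b) *$J_{g_n}(a,b)\le4l_n^{2p'}n^{-p'/m}$ for adjacent vertices $a,b$.*

*Proof.* — We drop the index $n$. Consider the nondecreasing weights $c_k=\min\big(1,\ l^{2p'}(k/n)^{p'/m-1}\big)$, and put
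$$g(a)=\max_\pi\ \frac1n\sum_{k=1}^nc_k\Big(\frac{a_{\pi(k)}}h\Big)^2\qquad(a\in K),$$
the maximum being over permutations. The gradient $x$ of a maximizing quadratic form is a subgradient of $g$. It satisfies $|x_i|\le2/(nh)$, whence $\|x\|_{m'}+w\|x\|_{q'}\le2/l+2\le4$. For adjacent vertices, $J_g(a,b)=4c_1/n$. This proves (a) and (b).

Let $a,b\in K$ and write $a-b=2hu$. By symmetry we may assume $1\ge|u_1|\ge\dots\ge|u_n|$. By the rearrangement inequality, each of the quadratic forms defining $g$ is at least $4S$ at $a-b$, where $S=n^{-1}\sum c_ku_k^2$. Therefore
$$(1-t)g(a)+tg(b)-g((1-t)a+tb)\ge4t(1-t)S .$$
It remains to show that $\|hu\|\le CS^{1/p'}$ with $C$ independent of $n$.

Write $u=u'+u''$, where $u'$ is the restriction of $u$ to the initial segment on which $c_k<1$. Since $2\le q\le p'$,
$$S\ge n^{-1}\|u''\|_q^q\ge\big(n^{-1/q}\|u''\|_q\big)^{p'},$$
and (7.1) gives $\|hu''\|\le S^{1/p'}$. For $k$ in the initial segment,
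$$S\ge\frac{u_k^2}n\sum_{j\le k}c_j\ge\frac m{p'}\,l^{2p'}\Big(\frac kn\Big)^{p'/m}|u_k|^{p'} .$$
Solving for $|u_k|$ and using $\sum_{k\le n}1/k\le1+l\le2l$, we get
$$\|hu'\|\le h\|u'\|_m\le(p'S/m)^{1/p'}\,l^{-1}(1+l)^{1/m}\le2(p'S/m)^{1/p'}.\qquad\square$$

**THEOREM 7.3.** — *Let $X=L_s(\mu)$ be infinite dimensional, $1<s<\infty$, and let $1<r\le p\le2$. The following assertions are equivalent:*

(a) *$r'\ge p'\max(s'/2,\ 2/s')$;*

(b) *every Lipschitz $p$-smooth convex function on a closed subspace of $X$ has an $r$-smooth extension.*

*They imply the next assertion, and are equivalent to it when $p\le\min(s,2)$:*

(c) *every norm of power type $p$ on a closed subspace of $X$ extends to a norm of power type $r$ on $X$.*

*Proof.* — Condition (a) reads $p'/r'\le m/q$.

(a) $\Rightarrow$ (b), (c). For a closed subspace $E$ and $a\in E^*$, let $T(a)$ be the norm preserving extension of $a$. The map $T$ is $m/q$-Hölder on the unit ball. This is a known estimate for metric projections (compare [3]), which we can check quickly.

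Let $\varphi=\|\cdot\|^{s'}$ on $X^*=L_{s'}(\mu)$. The scalar Jensen gap of $|\cdot|^{s'}$ at $(t,u)$ is comparable to $(|t|+|u|)^{s'-2}|t-u|^2$. Hölder's inequality then gives, on bounded sets,
$$c\|v-v'\|^q\le J_\varphi(v,v')\le C\|v-v'\|^m .$$
For $a,b$ in the unit ball put $v=T((a+b)/2)$ and $d=T((a-b)/2)$. Since $T$ selects extensions of least norm,
$$c\|T(a)-T(b)\|^q\le J_\varphi(T(a),T(b))\le J_\varphi(v+d,v-d)\le C\|a-b\|^m .$$

Now (a) implies $r'\ge q$, that is, $r\le\min(s,2)$. So the norm of $X$ is of power type $r$, and Theorem 5.1 and Proposition 6.2 apply.

For the other implications, note that $\{m',q'\}=\{s,2\}$ and that $\ell_s$ contains the spaces $\ell_2^n$ uniformly. Hence $\tilde X=\mathbb R\oplus(\sum X_n)_{\ell_s}$ is isomorphic to a subspace of $X$, and it inherits (b) and (c) by restriction. Put $E_0=(\sum E_n)_{\ell_s}$. The spaces $E_n^*$ form a separated sequence in $E_0^*$, with $W_n=E_n$. Liftings into $\tilde X^*$ give liftings into $X_n^*$ by restriction.

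(b) $\Rightarrow$ (a). By Theorem 5.1 the unit ball of $E_0^*$ has a $p'/r'$-Hölder lifting. It is bounded, so Lemma 7.1 applies with $\beta=1$ for large $n$. Adjacent vertices of $K_n$ are at distance at most $2h_n$. Thus
$$n^{-1/q}\le C\big(2l_nn^{-1/m}\big)^{p'/r'}$$
for large $n$, which forces $p'/r'\le m/q$.

(c) $\Rightarrow$ (a), when $p\le\min(s,2)$. In this case $p'\ge q$, and $E_0$ has a norm of power type $p$. Take $g_n$ from Lemma 7.2 and put
$$\beta_n=l_n^{-1/2},\qquad\gamma_n=\beta_n^{(p'-1)/2},\qquad\tilde g_n=\beta_n\gamma_n\,g_n(\cdot/\beta_n).$$
Then $\tilde g_n$ is $c\gamma_n^{-1}t^{p'}$-convex, so its conjugate is $C\gamma_n^{p-1}t^p$-smooth. At each point of $\beta_nK_n$ it has a subgradient of norm at most $4\gamma_n$.

Restrict $n$ to an infinite set on which $\sum\gamma_n^{p-1}\le1$. Form $f$ by Lemma 2.4, and apply Lemma 6.3 to $\mathbb R\oplus E_0\subset\tilde X$. For large $n$ in this set, $D$ contains $\beta_nK_n$, and the bound of $y$ is less than $\beta_nl_n/2=l_n^{1/2}/2$. Lemmas 7.1 and 7.2(b) then give
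$$l_n^{-1/2}n^{-1/q}\le C\big(4l_n^{2p'}n^{-p'/m}\big)^{1/r'} .$$
Letting $n\to\infty$, we obtain $p'/r'\le m/q$. $\square$

For $s=4$ and $p=2$, condition (a) reads $r\le3/2$, which is the example of the abstract.

## 8. Summary and Discussion

In the table below, $1<r\le p\le2$. The last column is necessary and sufficient for all objects of the first column to have an extension of the kind indicated.

| Given on $E$ | Extension | Assumption | Criterion |
|---|---|---|---|
| uniformly smooth convex functions | uniformly smooth | none | $\lambda(E,X)<\infty$ (Corollary 4.2) |
| $\sigma$-smooth convex functions | $\tau$-smooth | $\sigma$ admissible, $\lambda=\lambda(E,X)<\infty$ | $\tau\ge\sigma(\lambda\,\cdot)$ (Theorem 4.1) |
| Lipschitz $p$-smooth convex functions | $r$-smooth | $X$ has a norm of power type $r$ | the ball of $E^*$ has a $p'/r'$-Hölder lifting (Theorem 5.1) |
| norms of power type $p$ | power type $p$ | $X$ has a norm of power type $p$ | $E$ complemented (Theorem 6.4) |
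| Lipschitz $p$-smooth convex functions, for all $E$ | $r$-smooth | $X=L_s$ infinite dimensional, $1<s<\infty$ | $r'\ge p'\max(s'/2,2/s')$ (Theorem 7.3) |
| norms of power type $p$, for all $E$ | power type $r$ | the same, and $p\le\min(s,2)$ | the same (Theorem 7.3) |

The negative results concern convex extensions. The convexity of $F$ is used in Lemma 2.2, and we claim nothing about nonconvex extensions.

Two questions on norms are left open. We do not know whether the Hölder lifting of Proposition 6.2 is necessary for an individual subspace having a norm of power type $p$, when $r<p$. Nor do we determine the best exponent for norms on subspaces of $L_s$ when $s<p<2$, where Theorem 7.3 gives only a sufficient condition.
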